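# Streaming Loop-Closure Selection with Optimal-Order Additive Loss for Bounded Closure-Weight Ratios

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A robot with room for only $k$ loop-closures must decide, in one pass, which ones to keep. For the log-determinant of the weighted pose-graph Laplacian, Vafaee and Khan guarantee $1/4$ of the optimal gain, and general submodular methods reach about $0.3178$ for large $k$. We use the path structure of odometry to obtain an additive guarantee instead. If the loop-closure weights lie within a factor $\kappa$ of one another, a deterministic policy with exactly $k$ slots loses at most $(16+8\sqrt{\ln\kappa})\,k$ against the hindsight optimum, without knowing $\kappa$. For equal closure weights the loss is at most $9k$. These bounds hold for every arrival order, trajectory length and choice of odometry weights. For fixed $\kappa$, the approximation ratio is therefore $1-O(1/L)$, where $L$ is the optimal gain per slot, and we show that the order $1/L$ is optimal even with randomization. The improvement requires $L$ to be large compared with $1+\sqrt{\ln\kappa}$. When the weight range is known, a switching rule retains the earlier constant factors on all instances, up to a factor $1-\varepsilon$.**

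## I. Introduction

In graph-based SLAM, the log-determinant of the reduced weighted Laplacian is a standard proxy for estimation quality [2]. It equals the logarithm of the weighted number of spanning trees, and it is monotone and submodular in the set of loop-closures. When all candidates are available, greedy selection obtains a $1-1/\mathrm e$ fraction of the best gain over odometry [2]. Faster algorithms and a hardness result appear in [3].

Vafaee and Khan [1] introduced the streaming version of this problem. Candidates arrive once, at most $k$ are held, and a dropped closure is lost. They adapted the preemptive rule of Buchbinder, Feldman and Schwartz [4] and proved a ratio of $1/4$.

Better constants are known for general monotone submodular functions. Chan et al. [5] obtain at least $0.2959$, tending to $0.3178$ as $k$ grows, by evaluating the objective on everything ever accepted. Ene and Nguyen [6] reach the same limit with $O(k)$ memory. Larger buffers give $1/2-\varepsilon$ [7], and exceeding $1/2$ by a constant requires memory that grows with the stream [8]. Under matroid constraints, $0.3178$ was recently shown to be optimal for near-linear memory [9]. All of these guarantees allow a loss proportional to the optimum.

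Additive guarantees for the logarithm arise in determinant maximization. Bhaskara et al. [10] approximate the largest $k\times k$ principal minor of a kernel within $k^{O(k)}$ in one pass. This corresponds to a loss of $O(k\log k)$, and their method stores more than $k$ vectors.

We show that pose graphs with a bounded closure-weight ratio admit a loss of $O(k)$ with exactly $k$ slots. The policy evaluates no determinants. It compresses the odometry between retained endpoints into single edges and maintains a maximum spanning tree of the resulting small graph.

Three ingredients are classical: the cycle rule for spanning trees in a stream [11], the pricing of one edge class to control its count in a tree (see [12]), and geometrically growing thresholds [13]. The new ingredients are a rule for labeling compressed edges as they split and merge, and an integral bound that accounts for all discarded closures at once.

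Contributions:

- We give a deterministic one-pass policy with $k$ slots whose loss is at most $(5q+4)k$ when the closure weights take $q$ distinct values. Rounding gives a loss of $O(k(1+\sqrt{\ln\kappa}))$ for weight ratio $\kappa$ (Theorem 1).
- For a known weight range, we combine this policy with any deterministic constant-factor policy, preserving its factor up to $1-\varepsilon$ (Corollary 1).
- We prove that an expected loss of $k/20$ is unavoidable when $3$ divides $k$, even for unit weights and arbitrarily large gain per slot (Theorem 2).

## II. Preliminaries and Problem Definition

### A. Notation

Sets of edges are written in sans-serif. Logarithms are natural, and $\mathrm e$ is Euler's number. The length of an interval $\gamma$ is $|\gamma|$. For a set $\mathsf A$ of closures, $w(\mathsf A)=\prod_{e\in\mathsf A}w(e)$. Empty products and empty determinants equal one.

### B. The Pose Graph as a Family of Intervals

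We use the model of [1]. At the $t$-th loop-closure arrival the poses are $v_0,\dots,v_{n_t}$. The odometry edge $\{v_{i-1},v_i\}$ has weight $w_i^o>0$ and is always kept. A closure $e$ has weight $w(e)>0$ and reduced incidence vector $\mathbf q_e$, with $v_0$ anchored. The objective is

$$f_t(\mathsf S)=\operatorname{logdet}\Big(\mathbf L^o_{w,t}+\sum_{e\in\mathsf S}w(e)\,\mathbf q_e\mathbf q_e^\top\Big),$$

where $\mathbf L^o_{w,t}$ is the reduced odometry Laplacian.

Place $v_i$ on the real line at the *position* $x_i=\sum_{j\le i}1/w^o_j$. A closure $e=\{v_a,v_b\}$ with $a<b$ becomes the interval $(x_a,x_b)$, whose indicator function is $\chi_e$. New odometry does not move existing positions. Consequently the gain

$$g(\mathsf S)=f_t(\mathsf S)-f_t(\varnothing)$$

does not depend on $t$ once the endpoints of $\mathsf S$ exist (Lemma 1 in Appendix A).

### C. Problem Statement

Closures $e_1,\dots,e_T$ arrive in arbitrary order. A *$k$-slot policy* starts from $\mathsf S_0=\varnothing$ and chooses $\mathsf S_t\subseteq\mathsf S_{t-1}\cup\{e_t\}$ with $|\mathsf S_t|\le k$. Let $\mathsf{OPT}$ maximize $g$ over sets of at most $k$ candidates, and let $L=g(\mathsf{OPT})/k$. The *loss* of the policy is

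$$f_T(\mathsf{OPT})-f_T(\mathsf S_T)=g(\mathsf{OPT})-g(\mathsf S_T).$$

*Remark 1:* The guarantee in [1] concerns $h_T=f_T-f_1(\varnothing)$, which equals $g+f_T(\varnothing)-f_1(\varnothing)$. The loss is the same for $h_T$ and $g$. A ratio for $g$ implies the same ratio for $h_T$ whenever $f_T(\varnothing)\ge f_1(\varnothing)$. This base-growth property, used in [1], holds if the odometry weights are at least one and can fail otherwise. Our proofs do not need it.

## III. A One-Pass Spanning-Tree Algorithm for Loop-Closure Selection

### A. The Labeled Skeleton

The policy maintains a *price* $\tau\ge1$ and a multigraph called the *skeleton*. The vertices of the skeleton are the positions of the endpoints of the held closures. Its edges are the held closures and the *gaps*, which are the open intervals between consecutive vertices.

Each gap $\gamma$ carries a *label* $c(\gamma)>0$. To *issue* a label is to set $c(\gamma)=\tau/|\gamma|$ at the current price. A label keeps its value and its time of issue until it is discarded. Three operations change the skeleton.

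- **Insert a position.** If it is already a vertex, nothing changes. If it lies inside a gap, it *splits* that gap: the longer part inherits the label (ties are arbitrary), and the other part is issued a new one. If it lies beyond all existing vertices, the new outer gap is issued a label. The first vertex creates no gap.
- **Evict a closure.** Remove it, and delete the vertices that are no longer endpoints. Deleting an outermost vertex removes its gap. Deleting an inner vertex merges two gaps, and the merged gap keeps the smaller label.
- **Refresh.** Multiply $\tau$ by $\lambda=1+1/(2k)$. Then discard the oldest label and issue a new one to its gap.

The *value* of an edge is its weight if it is a closure and its label if it is a gap. Order the edges by decreasing value. Among equal values, gaps come first, in any fixed order, and older closures precede newer ones. A closure is *redundant* if its endpoints are joined by a path of edges that precede it. Equivalently, it is absent from the maximum spanning tree that Kruskal's algorithm builds in this order.

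**Algorithm 1** Labeled Skeleton (one pass, $k$ slots)

```
Initialize S ← ∅, τ ← 1, and an empty skeleton.
for each arriving e_t do
    Insert both endpoints of e_t; add e_t to S and to the skeleton.
    if e_t is redundant then
        Skip: restore the state from before e_t arrived.
    else                                      (e_t is admitted)
        if some closure is redundant then Evict it.
        while |S| = k + 1 do                  (overflow)
            Refresh.
            if some closure is redundant then Evict it.
        end while
    end if
    S_t ← S.
end for
```

As in [1], the arriving candidate is examined alongside the $k$ stored closures. Apart from these closures and the odometry positions, the state consists of $O(k)$ numbers.

### B. Performance Guarantee

*Assumption 1:* The odometry edges form a path through consecutive poses. All weights are positive and fixed once the edge appears. Each closure joins two existing poses, and the arrival order is arbitrary.

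**Theorem 1 (Additive guarantee):** Under Assumption 1, the following hold for every $k\ge1$.

(a) If the closure weights take at most $q$ distinct values, Algorithm 1 satisfies

$$f_T(\mathsf S_T)\ \ge\ f_T(\mathsf{OPT})-(5q+4)\,k .$$

(b) If the closure weights lie in a known interval $[w_{\min},\kappa w_{\min}]$, Algorithm 1 applied to suitably rounded weights has loss at most $(9+2\sqrt{5\ln\kappa})\,k$.

(c) There is a rounding rule that uses no prior information and gives loss at most $(16+8\sqrt{\ln\kappa})\,k$, where $\kappa$ is the ratio of the largest to the smallest closure weight in the stream.

In (b) and (c), the loss is measured with the original weights.

Appendix B contains the proof. The policy does not use $T$, so the bounds hold after every arrival. They place no restriction on the odometry weights or on the lengths of the loops.

For equal closure weights, part (a) reads

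$$g(\mathsf S_T)\ \ge\ (1-9/L)\,g(\mathsf{OPT}).$$

The weighted spanning-tree count is then within $\mathrm e^{9k}$ of optimal, however large the optimum is. The ratio exceeds $0.3178$ once $L>13.2$, exceeds $1/2$ once $L>18$, and tends to one. This is consistent with [8], whose barrier concerns general submodular functions.

For small $L$, Theorem 1 is weaker than the constant-factor bounds. The two kinds of guarantee can be combined.

**Corollary 1 (Combined guarantee):** In the setting of Theorem 1(b), let $D=(9+2\sqrt{5\ln\kappa})k$ and $\varepsilon\in(0,1)$. Given a deterministic $k$-slot policy with ratio $\rho>0$ for $g$ on every stream, there is a deterministic $k$-slot policy with

$$g(\mathsf S_T)\ \ge\ \max\Big\{(1-\varepsilon)\rho\,g(\mathsf{OPT}),\ \ g(\mathsf{OPT})-\Big(1+\frac1{\varepsilon\rho}\Big)D\Big\}.$$

Since $g$ is a fixed monotone submodular function, the policies of [4]–[6] can be used here, each with its own auxiliary memory. The proof is in Appendix C.

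## IV. A Matching Lower Bound

A loss proportional to $k$ remains necessary when the gain per slot is large.

**Theorem 2 (Linear loss is necessary):** Let $k$ be a multiple of $3$ and let $r\ge2$ be an integer. For every randomized $k$-slot policy, with unrestricted computation and auxiliary memory, there is a fixed stream with all odometry and closure weights equal to one such that $\ln(1+r)\le L\le\ln(1+2r)$ and

$$\mathbb E\,g(\mathsf S_T)\ \le\ g(\mathsf{OPT})-k/20 .$$

The proof is in Appendix D. For fixed $\kappa$, the order $k$ of the loss in Theorem 1 is thus optimal, as is the order $1/L$ of its relative error.

## V. Conclusion and Future Directions

When closure weights have a bounded ratio, a deterministic one-pass policy loses only a constant per memory slot, and no policy does better than this order. The result concerns the Laplacian surrogate and is theoretical; we report no experiments. Our constants are large, so the bound improves on earlier ones only at high gain per slot. We do not improve the worst-case constant over all instances.

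Three questions remain: (i) the best constant for equal weights, which lies between $1/20$ and $9$; (ii) the correct dependence on $\kappa$; and (iii) the best ratio attainable with $k$ slots when $L$ is small.

## Appendix

### A. Properties of the Objective

For a set $\mathsf A$ of $j$ closures and $\mathbf y\in\mathbb R^j$, let $\mathbf N_{\mathsf A}(\mathbf y)$ be the $j\times j$ matrix with entries $\chi_e(y_l)$, for $e\in\mathsf A$ and $1\le l\le j$. Throughout the appendix we remove the finitely many pose positions from the real line. This affects no integral.

**Lemma 1 (Interval representation):** We have $f_t(\varnothing)=\sum_{i\le n_t}\ln w_i^o$ and

$$\mathrm e^{g(\mathsf S)}=\sum_{\mathsf A\subseteq\mathsf S}w(\mathsf A)\,G(\mathsf A),\qquad G(\mathsf A)=\frac{1}{|\mathsf A|!}\operatorname{vol}\{\mathbf y:\det\mathbf N_{\mathsf A}(\mathbf y)\ne0\},\tag{1}$$

with $G(\varnothing)=1$.

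*Proof:* Orient all edges forward. The reduced incidence matrix $\mathbf Q$ of the odometry path is square, with determinant $\pm1$. Also $\mathbf q_e=\mathbf Q\mathbf p_e$, where $\mathbf p_e$ indicates the odometry edges spanned by $e$. With $\mathbf W=\operatorname{diag}(w_i^o)$, the Laplacian is

$$\mathbf Q\Big(\mathbf W+\sum_{e\in\mathsf S}w(e)\,\mathbf p_e\mathbf p_e^\top\Big)\mathbf Q^\top .$$

Its determinant is $\det\mathbf W\cdot\det(\mathbf I+\mathbf K)$, where for $e,e'\in\mathsf S$,

$$\mathbf K(e,e')=\sqrt{w(e)w(e')}\;\mathbf p_e^\top\mathbf W^{-1}\mathbf p_{e'}=\sqrt{w(e)w(e')}\int\chi_e\chi_{e'} .$$

Expand $\det(\mathbf I+\mathbf K)$ as the sum of the principal minors of $\mathbf K$. By the integral form of the Cauchy–Binet formula, the minor indexed by $\mathsf A$ is

$$\frac{w(\mathsf A)}{|\mathsf A|!}\int\det\mathbf N_{\mathsf A}(\mathbf y)^2\,d\mathbf y .$$

After the $y_l$ are sorted, the ones in each row of $\mathbf N_{\mathsf A}(\mathbf y)$ are consecutive. Such a zero-one matrix has determinant $0$ or $\pm1$ [14, Ch. 19], which gives (1). ■

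### B. Proof of Theorem 1

We first establish the invariant of Algorithm 1. We then bound the number of recent admissions and the labels they produce. Finally, we compare $\mathsf{OPT}$ and $\mathsf S_T$ with a common quantity. Lemmas 3 and 4 assume at most $q$ distinct closure weights.

**Lemma 2 (Invariant):**

(i) Each test in Algorithm 1 finds at most one redundant closure, and none is redundant between arrivals. A closure evicted before the while loop has strictly smaller weight than $e_t$.

(ii) A label survives at most $2k$ refreshes after its issue.

(iii) The while loop terminates.

*Proof:* (i) Suppose no closure is redundant. Inserting a position preserves this, because a path across a split gap uses both parts, one of which has the old label. Deleting an edge also preserves it. So does merging, because the merged gap precedes a closure exactly when both parts did.

Now add one edge. Either Kruskal's forest is unchanged, or the new edge enters it and displaces at most one edge, which the new edge precedes. Hence at most one closure becomes redundant. This covers the addition of $e_t$. It also covers a refresh, which deletes a gap and adds it back with a new value. Skipping or evicting the redundant closure restores the invariant. Finally, $e_t$ is the newest closure, so it precedes another closure only if its weight is strictly larger.

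(ii) There are never more than $2k+1$ gaps. A new label therefore has at most $2k$ older labels, and each refresh that it survives discards one of them.

(iii) By (ii), every label was issued at a price of at least $\tau\lambda^{-2k}\ge\tau/\mathrm e$. Its value is thus at least $\tau/(\mathrm e\,x_{n_T})$. Just before a refresh no closure is redundant, so some label is smaller than the largest closure weight $w_{\max}$. Refreshes therefore occur only while $\tau<\mathrm e\,w_{\max}x_{n_T}$. ■

In particular, the whole run makes $O(k\log(2+w_{\max}x_{n_T}))$ refreshes. Each arrival or refresh needs one spanning-tree computation on at most $3k+2$ edges.

From now on, $\tau$ denotes the final price. The *age* of an admitted arrival is the number of refreshes made after its endpoints were inserted. An arrival of age $s$ inserted its endpoints at price $\tau\lambda^{-s}$.

**Lemma 3 (Few recent admissions):** The number $N(s)$ of admitted arrivals of age at most $s$ satisfies $N(s)\le q(k+s)$.

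*Proof:* Rank the distinct weights increasingly by $1,\dots,q$, and let $R$ be the sum of the ranks of the held closures. Between arrivals, $0\le R\le qk$. A skipped arrival leaves $R$ unchanged. By Lemma 2(i), an admission without overflow raises $R$ by at least one. An admission with overflow lowers $R$ by at most $q-1$.

The arrivals counted by $N(s)$ are the last $N(s)$ admissions. Suppose $F$ of them overflow. Each of these makes a refresh, so $F\le s$. Summing the changes in $R$ gives $(N(s)-F)-(q-1)F\le qk$. ■

Consider the labels issued by refreshes, by admitted arrivals, and by skipped arrivals that belong to $\mathsf{OPT}$. For such a label $\ell$, let $c_\ell$ be its value and $J_\ell$ the gap to which it was issued. Define

$$\varphi(y)=\sum_\ell c_\ell\,\mathbf 1[y\in J_\ell].$$

At all times, except during skipped arrivals outside $\mathsf{OPT}$, every gap $\gamma$ of the skeleton satisfies

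$$\varphi(y)\ge c(\gamma)\qquad\text{for all }y\in\gamma.\tag{2}$$

Indeed, (2) holds when a label is issued and persists under a split. It persists under a merge because the smaller label is kept.

By Lemma 2(i), the maximum spanning tree of the final skeleton contains all of $\mathsf S_T$. The gaps alone also form a spanning tree, so the maximum tree omits exactly $|\mathsf S_T|$ gaps. Call this set $\Gamma$, and put

$$\Phi=\frac{w(\mathsf S_T)}{\prod_{\gamma\in\Gamma}c(\gamma)} .$$

If $\mathsf S_T$ is empty, then $\Gamma=\varnothing$ and $\Phi=1$.

**Lemma 4 (Label bounds):**

$$\int\varphi\ \le\ (6q+5)\,k\tau,\qquad\quad \prod_{\gamma\in\Gamma}c(\gamma)|\gamma|\ \ge\ (\tau/\mathrm e)^k\,2^{-6qk}.$$

*Proof:* A label contributes to $\int\varphi$ exactly the price at which it was issued, and an arrival issues at most two labels. The refreshes contribute at most $\tau\sum_{s\ge0}\lambda^{-s}=(2k+1)\tau$. The skipped members of $\mathsf{OPT}$ contribute at most $2k\tau$. By summation by parts and Lemma 3, the admitted arrivals contribute at most

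$$2\tau(1-\lambda^{-1})\sum_{s\ge0}N(s)\lambda^{-s}\ \le\ 2\tau q\Big(k+\frac1{\lambda-1}\Big)=6qk\tau .$$

The total is at most $(6qk+4k+1)\tau$, which proves the first bound.

For $\gamma\in\Gamma$, let $h(\gamma)$ count the splits that its label has undergone, excluding those undone by a skip. The label was issued at a price of at least $\tau/\mathrm e$. A split leaves it on a gap at least half as long, and a merge only lengthens its gap. Hence

$$c(\gamma)|\gamma|\ \ge\ (\tau/\mathrm e)\,2^{-h(\gamma)}.$$

By Lemma 2(ii), all these splits were made by admitted arrivals of age at most $2k$. An arrival makes at most two splits, and a split affects one existing label. Thus $\sum_\gamma h(\gamma)\le2N(2k)\le6qk$.

This proves the second bound when $|\Gamma|=k$. Since $|\mathsf S_t|$ never decreases, $|\Gamma|<k$ means that no overflow occurred. In that case $\tau=1$ and $(\tau/\mathrm e)^{|\Gamma|}\ge(\tau/\mathrm e)^k$, so the bound holds again. ■

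**Lemma 5 (Comparison through $\Phi$):**

(i) $\mathrm e^{g(\mathsf S_T)}\ge\Phi\prod_{\gamma\in\Gamma}c(\gamma)|\gamma|$.

(ii) Every $\mathsf A\subseteq\mathsf{OPT}$ of size $j$ satisfies $w(\mathsf A)G(\mathsf A)\le\Phi\,\big(\int\varphi\big)^j/j!$.

*Proof:* Every skeleton edge is an interval. Along a cycle, the indicators of these intervals, signed by the direction of travel, sum to zero.

For $\gamma\in\Gamma$, apply this to the cycle that $\gamma$ forms with the maximum spanning tree. All edges of that cycle have value at least $c(\gamma)$. Separating its closures from its gaps gives a function $Z_\gamma$ with three properties:

- It is a linear combination of the $\chi_e$ with $e\in\mathsf S_T$ and $w(e)\ge c(\gamma)$.
- It is supported on gaps whose labels are at least $c(\gamma)$.
- It equals one on $\gamma$ and zero on every other gap of $\Gamma$.

(i) Let $\mathbf y$ have one coordinate in each gap of $\Gamma$, in any order. By the first and third properties, the rows of $\mathbf N_{\mathsf S_T}(\mathbf y)$ span all coordinate vectors, so this matrix is nonsingular. Hence $G(\mathsf S_T)\ge\prod_{\gamma\in\Gamma}|\gamma|$. The term $\mathsf A=\mathsf S_T$ of (1) gives the claim.

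(ii) Fix $\omega>0$ and let $Y_\omega=\{y:\varphi(y)<\omega\}$. For a set $\mathsf S$ of closures, let $V_\omega(\mathsf S)$ be the span of the restrictions $\chi_e|_{Y_\omega}$ over $e\in\mathsf S$ with $w(e)\ge\omega$.

*Dropped closures remain in the span.* Let $u$ be an evicted closure or a skipped member of $\mathsf{OPT}$, with $w(u)\ge\omega$. When it is dropped, its endpoints are joined by a path of other edges with values at least $\omega$. By (2), the gaps on this path do not meet $Y_\omega$. So $\chi_u|_{Y_\omega}$ is a combination of the restrictions of remaining closures of weight at least $\omega$. It follows that $V_\omega(\mathsf S_t)$ never shrinks, and that

$$\chi_e|_{Y_\omega}\in V_\omega(\mathsf S_T)\qquad\text{for all }e\in\mathsf{OPT}\text{ with }w(e)\ge\omega.\tag{3}$$

*Upper bound on the dimension.* The functions $Z_\gamma$ with $c(\gamma)\ge\omega$ are linearly independent. They are combinations of final closures of weight at least $\omega$, and by (2) they vanish on $Y_\omega$. The rank–nullity theorem gives

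$$\dim V_\omega(\mathsf S_T)\ \le\ \#\{e\in\mathsf S_T:w(e)\ge\omega\}-\#\{\gamma\in\Gamma:c(\gamma)\ge\omega\}.\tag{4}$$

*Lower bound on the dimension.* Suppose $\mathbf N_{\mathsf A}(\mathbf y)$ is nonsingular. Its rows with $w(e)\ge\omega$ are independent. Deleting the columns with $y_l\notin Y_\omega$ reduces their rank by at most the number of deleted columns. By (3),

$$\dim V_\omega(\mathsf S_T)\ \ge\ \#\{e\in\mathsf A:w(e)\ge\omega\}-\#\{l:\varphi(y_l)\ge\omega\}.\tag{5}$$

*Integration.* Each $y_l$ lies in the interval of some member of $\mathsf A$. That interval was covered by gaps when the member arrived, so $\varphi(y_l)>0$ by (2). For two lists of positive numbers of the same length,

$$\int_0^\infty\big(\#\{i:\alpha_i\ge\omega\}-\#\{i:\beta_i\ge\omega\}\big)\frac{d\omega}{\omega}=\ln\frac{\prod_i\alpha_i}{\prod_i\beta_i}.$$

The right side of (5) is at most the right side of (4) for every $\omega$. Integrating this inequality yields

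$$w(\mathsf A)\ \le\ \Phi\prod_{l=1}^j\varphi(y_l).$$

The argument includes $j=0$, where it gives $1\le\Phi$. Now integrate over all $\mathbf y$ for which $\mathbf N_{\mathsf A}(\mathbf y)$ is nonsingular, and divide by $j!$. ■

*Proof of Theorem 1:* (a) Write $B=6q+5$. We use (1), Lemma 5(ii) and Lemma 4, together with $k^j/j!\le\mathrm e^k$ and $\tau\ge1$:

$$\mathrm e^{g(\mathsf{OPT})}\ \le\ \Phi\sum_{j=0}^k\binom kj\frac{(Bk\tau)^j}{j!}\ \le\ \Phi\,\mathrm e^k(1+B\tau)^k\ \le\ \Phi\big(\mathrm e\,(6q+6)\,\tau\big)^k .$$

By Lemma 5(i) and Lemma 4,

$$\mathrm e^{g(\mathsf S_T)}\ \ge\ \Phi\,(\tau/\mathrm e)^k\,2^{-6qk}.$$

Both $\Phi$ and $\tau$ cancel in the quotient, leaving

$$g(\mathsf{OPT})-g(\mathsf S_T)\ \le\ k\big(2+6q\ln2+\ln(6q+6)\big).$$

The bracket is less than $8.65$ at $q=1$, and its derivative is less than $5$ for $q\ge1$. It is therefore at most $5q+4$.

*Effect of rounding.* Suppose the rounded weights $\hat w$ take at most $q$ values and satisfy $\hat w\le w\le\mathrm e^{\eta}\hat w$. Let $\hat g$ be the gain under $\hat w$. By (1), $\hat g(\mathsf S)\le g(\mathsf S)\le\hat g(\mathsf S)+\eta k$ whenever $|\mathsf S|\le k$. Part (a) for $\hat w$ then bounds the original loss by

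$$(5q+4+\eta)\,k.\tag{6}$$

(b) Take $q=\max\{1,\lceil\sqrt{(\ln\kappa)/5}\,\rceil\}$ and round down to the set $\{w_{\min}\kappa^{i/q}:0\le i<q\}$. Then $5q\le5+\sqrt{5\ln\kappa}$ and $\eta=(\ln\kappa)/q\le\sqrt{5\ln\kappa}$. Apply (6).

(c) Round $z=\ln(w(e)/w(e_1))$ down to the set $\{\pm2i^2:i=0,1,2,\dots\}$. All values of $z$ lie in an interval $[-a,b]$ with $a,b\ge0$ and $a+b=\ln\kappa$. The number of rounded values is at most

$$2+\sqrt{a/2}+\sqrt{b/2}\ \le\ 2+\sqrt{\ln\kappa}.$$

If $2i^2\le|z|<2(i+1)^2$, the rounding error is at most $4i+2\le2+2\sqrt{2\ln\kappa}$. By (6), the loss is at most $\big(16+(5+2\sqrt2)\sqrt{\ln\kappa}\big)k$, and $5+2\sqrt2<8$. ■

### C. Proof of Corollary 1

Run the given policy until the first arrival $t$ at which its set $\mathsf U$ has $g(\mathsf U)\ge D/\varepsilon$. Then start the policy of Theorem 1(b), feeding it the members of $\mathsf U$ followed by the remaining stream. This needs no extra slots.

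If the switch never occurs, the ratio is at least $\rho$ and $g(\mathsf{OPT})<D/(\varepsilon\rho)$. Both bounds follow.

Otherwise, let $M$ be the optimal gain of at most $k$ closures from $\mathsf U\cup\{e_{t+1},\dots,e_T\}$. The output has gain at least $M-D$. Since $M\ge D/\varepsilon$, this is at least $(1-\varepsilon)M$. Had the given policy continued, its output would have been drawn from the same set, so $M\ge\rho\,g(\mathsf{OPT})$. This proves the first bound.

The gain increased at arrival $t$, so $e_t\in\mathsf U$ by monotonicity. The optimum over the first $t-1$ arrivals is less than $D/(\varepsilon\rho)$. Since $g$ is nonnegative and submodular [2], it is subadditive. Hence $g(\mathsf{OPT})\le D/(\varepsilon\rho)+M$, which proves the second bound. ■

### D. Proof of Theorem 2

Let $k=3m$. Divide an odometry path with $4mr$ unit edges into $2m$ blocks of length $2r$, and group the blocks into $m$ pairs. The stream has two phases.

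1. In every block, present two *short* closures, spanning its left and right halves.
2. In every pair, mark one block uniformly at random, and present a *long* closure spanning that block.

Closures in different blocks have disjoint intervals, so $g$ is additive over blocks. Put

$$P=\ln(1+r),\qquad Z=\ln\frac{1+2r}{1+r},\qquad \delta=\ln\frac{(1+r)(1+2r)}{1+3r+r^2}.$$

For $r\ge2$ we have $\ln(15/11)\le\delta\le Z\le P$.

By the formula $g=\operatorname{logdet}(\mathbf I+\mathbf K)$ from the proof of Lemma 1, one short closure has gain $P$ and two have gain $2P$. A long closure has gain $P+Z$. Adding a short closure to the long closure of its block gains $P-\delta$. By submodularity, adding the other short closure gains at most $P-\delta$. Hence any $j\in\{0,1,2,3\}$ closures in a marked block have gain at most

$$(P-\delta)j+Z+\delta.\tag{7}$$

The $m$ long closures and the $2m$ short closures of the unmarked blocks give $g(\mathsf{OPT})\ge kP+mZ$. Subadditivity gives $g(\mathsf{OPT})\le k(P+Z)$. These inequalities prove the stated range of $L$.

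Let $X$ count the closures of $\mathsf S_T$ in unmarked blocks. All of them were held at the end of the first phase. At that time the policy held at most $k$ closures, chosen independently of the marks, so $\mathbb EX\le k/2$. Summing (7) over the marked blocks gives

$$g(\mathsf S_T)\ \le\ PX+(P-\delta)(k-X)+m(Z+\delta)\ =\ kP+mZ-\delta(2m-X).$$

The expected loss is therefore at least $\delta m/2=\delta k/6>k/20$. Some fixed choice of marks attains at least this expected loss. ■
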